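# A Capacity Criterion for the Convergence and Complexity of Parallel Successive Convex Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Parallel successive convex approximation (PSCA) minimizes a smooth nonconvex function plus a separable convex function by updating a subset of the variable blocks at each iteration. Razaviyayn, Hong, Luo and Pang proved that its limit points are stationary under cyclic and randomized block selection. We replace these sufficient conditions by an exact criterion, which applies to arbitrary block selections and to every subsequence of the iterates. To each set $R$ of iterations we attach a capacity that depends only on the selected blocks and the step-sizes. Bounded iterates indexed by $R$ are guaranteed to have a stationary limit point if and only if this capacity is infinite. For finite $R$, the capacity determines the worst-case blockwise stationarity error up to constants independent of the number of blocks. In particular, we identify all schedules under which a bounded run can stay away from the stationary set, as in Powell's example.

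## 1 Introduction

We study the problem

$$\min_x\ h(x)\triangleq f(x_1,\dots,x_n)+\sum_{i=1}^n g_i(x_i)\qquad\text{s.t. } x\in\mathcal X\triangleq\mathcal X_1\times\dots\times\mathcal X_n. \tag{1}$$

Each $\mathcal X_i\subseteq\mathbb R^{m_i}$ is closed and convex, each $g_i:\mathbb R^{m_i}\to\mathbb R$ is convex, and $f$ is smooth but need not be convex.

The PSCA method of Razaviyayn, Hong, Luo and Pang [1] selects some blocks, minimizes a convex model for each of them, and steps toward the minimizers. Their main result [1, Theorem 1] states that all limit points are stationary in two situations: cyclic selection with decreasing step-sizes, and random selection with probabilities bounded away from zero. For the random rule they also prove an $O(1/\epsilon)$ complexity bound [1, Theorem 3].

Many other sufficient conditions are known. Essentially cyclic, greedy and hybrid rules are treated in [2–5], and cyclic nonconvex complexity in [6]. The recent paper [7] removes mandatory sweeps from randomized methods under the Kurdyka–Łojasiewicz property. Asynchronous stochastic approximation assumes that the blocks accumulate comparable step-sizes [8, 9]. For certain convex problems, the quasi-cyclic order of Tseng and Bertsekas [10, 11] lets the cycle lengths grow as long as their reciprocals are not summable.

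On the negative side, Powell [12] showed that exact cyclic minimization over three blocks can have only nonstationary limit points. This cannot happen with two blocks [13]. To our knowledge, the published literature does not determine which schedules permit such a failure.

This paper makes three contributions.

- **An exact criterion for every subsequence.** For any schedule and any infinite set $R$ of iterations, a stationary limit point along $R$ is guaranteed exactly when $\mathrm{Cap}(R)=\infty$ (Theorem 1). In every other case we construct a smooth unconstrained counterexample with bounded iterates, in a dimension that depends only on $n$. Both halves of [1, Theorem 1] follow from this one deterministic statement (Corollary 1).
- **Matching complexity bounds.** The worst-case squared error of the best iterate in a finite set $R$ has order $(h(x^0)-\inf_{\mathcal X}h)/(1+\mathrm{Cap}(R))$ (Theorem 2). The error is the largest block of the proximal gradient. The constants do not depend on $n$, $R$ or the schedule.
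- **A separation between two and three blocks.** With two blocks, every bounded run has a stationary limit point as soon as each block has infinite total step-size. With three or more, the quasi-cyclic growth condition is sharp (Section 5).

## 2 Parallel Successive Convex Approximation under a General Schedule

Fix $\tau,L>0$. We assume that $\nabla f$ is $L$-Lipschitz on $\mathcal X$ and that $h$ is bounded below on $\mathcal X$. Block $i$ uses an approximation $\tilde f_i(\cdot,y)$ of $f$ around $y\in\mathcal X$. Writing $\nabla\tilde f_i$ for the gradient in the first argument, we require:

- $\tilde f_i(\cdot,y)$ is continuously differentiable and $\tau$-strongly convex on $\mathcal X_i$;
- $\nabla\tilde f_i(y_i,y)=\nabla_i f(y)$;
- $\nabla\tilde f_i(x_i,\cdot)$ is continuous for each $x_i$. (Lipschitz continuity is assumed in [1].)

Define

$$\hat x_i(y)=\arg\min_{x_i\in\mathcal X_i}\ \tilde f_i(x_i,y)+g_i(x_i),\qquad d_i(y)=\hat x_i(y)-y_i .$$

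> **Algorithm 1 (PSCA [1]).** Start from $x^0\in\mathcal X$. At iteration $r\in\mathbb N=\{0,1,\dots\}$, take $S^r\subseteq\{1,\dots,n\}$ and $\gamma^r\in(0,1]$, and set
> $$x_i^{r+1}=x_i^r+a_i^r\,d_i(x^r),\qquad\text{where } a_i^r\triangleq\gamma^r\,\mathbf 1[i\in S^r].$$

A *schedule* is a sequence $(S^r,\gamma^r)$ with $\sum_{r,i}a_i^r=\infty$. An *instance* consists of a problem, approximations and a starting point satisfying the assumptions above. A point $x\in\mathcal X$ is *stationary* if $\langle\nabla_i f(x),z-x_i\rangle+g_i(z)-g_i(x_i)\ge0$ for all $i$ and all $z\in\mathcal X_i$. This is equivalent to the definition in [1].

All our counterexamples are *gradient instances*: they are unconstrained, have $g_i=0$, and use

$$\tilde f_i(x_i,y)=\langle\nabla_i f(y),x_i-y_i\rangle+\tfrac\tau2\|x_i-y_i\|^2 .$$

These instances also satisfy the assumptions of [1]. On them the update is $x_i^{r+1}=x_i^r-(a_i^r/\tau)\nabla_i f(x^r)$.

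A *window* is a nonempty finite interval $W\subset\mathbb N$. Put

$$a_i(W)=\sum_{r\in W}a_i^r,\qquad \mu(W)=\max_i a_i(W).$$

Given a partition of $\mathbb N$ into consecutive windows $J_1,J_2,\dots$, let $J_k^+=J_{k-1}\cup J_k\cup J_{k+1}$, with $J_0=\emptyset$. The **capacity** of $R\subseteq\mathbb N$ is

$$\mathrm{Cap}(R)=\inf_{\text{partitions}}\left\{\sum_{k\ge1}\frac1{1+\mu(J_k)}+\sum_{k:\,J_k\cap R\ne\emptyset}\ \min_i a_i(J_k^+)\right\}. \tag{2}$$

We call the expression in braces the *cost* of the partition, and write $i_k$ for a block attaining the $k$-th minimum.

The two sums have a simple interpretation. Moving a unit distance during $J_k$ forces a decrease of $h$ of order at least $1/(1+\mu(J_k))$. Keeping block $i$ far from stationarity on $J_k^+$ forces a decrease of order $a_i(J_k^+)$. The capacity thus measures the smallest decrease compatible with being nonstationary throughout $R$. The following lemma bounds it from below.

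**Lemma 1.** *If $W_1,W_2,\dots$ are disjoint windows that all meet $R$, then*

$$\mathrm{Cap}(R)\ge\sum_l\min\Big\{\min_i a_i(W_l),\ \frac1{1+\mu(W_l)}\Big\}.$$

*Proof.* Fix a partition. For each $l$, let $J_k$ contain a point of $W_l\cap R$. If $W_l\subseteq J_k^+$, then $W_l$ contributes $a_{i_k}(W_l)$ to the second sum in (2). Otherwise $W_l$ contains a whole window adjacent to $J_k$, whose term in the first sum is at least $1/(1+\mu(W_l))$. Since the $W_l$ are disjoint, nothing is counted twice. ∎

## 3 Convergence Analysis: Limit Points

We need three lemmas. The first is standard; see [1, 4]. For a run of the algorithm, write

$$D(W)=\sum_{r\in W}\sum_i a_i^r\|d_i(x^r)\|^2,\qquad D=D(\mathbb N).$$

**Lemma 2.** *The map $d=(d_i)_i$ is continuous and vanishes exactly at the stationary points. Moreover,*

$$h(x^{r+1})\le h(x^r)-\big(\tau-\tfrac12\gamma^rL\big)\,D(\{r\}). \tag{3}$$

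*In particular, $D<\infty$ if $\limsup_r\gamma^r<2\tau/L$.*

*Proof.* The point $\hat x_i=\hat x_i(y)$ is characterized by

$$\langle\nabla\tilde f_i(\hat x_i,y),z-\hat x_i\rangle+g_i(z)-g_i(\hat x_i)\ge0\qquad\forall z\in\mathcal X_i. \tag{4}$$

With $\hat x_i=y_i$ this is the stationarity condition. Adding (4) for two points $y,y'$ and using strong convexity gives

$$\tau\|\hat x_i(y')-\hat x_i(y)\|\le\|\nabla\tilde f_i(\hat x_i(y),y')-\nabla\tilde f_i(\hat x_i(y),y)\|,$$

which proves continuity. Taking $z=y_i$ in (4) gives

$$\langle\nabla_i f(y),d_i(y)\rangle+g_i(\hat x_i)-g_i(y_i)\le-\tau\|d_i(y)\|^2 .$$

The descent lemma for $f$ and the convexity of $g_i$ now yield (3). ∎

The next lemma turns a nonstationary subsequence into a cheap partition. Its use of the Cauchy–Schwarz inequality follows the quasi-cyclic analysis [10, 11].

**Lemma 3.** *Let $D<\infty$ and $\eta,c>0$. Suppose that for each $s\in R$ there is a block $i$ such that $\|d_i(x^r)\|\ge c$ whenever $\|x^r-x^s\|\le5\eta$. Then*

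$$\mathrm{Cap}(R)\le(9/\eta^2+3/c^2)\,D.$$

*Proof.* For $W=[r,s)$, Cauchy–Schwarz in each block gives

$$\|x^s-x^r\|^2\le\mu(W)\,D(W). \tag{5}$$

Let $r_1=0$, and let $r_{k+1}$ be the first $r>r_k$ with $\|x^r-x^{r_k}\|>\eta$. By (5), the windows $[r_k,r_{k+1})$ contribute at most $D/\eta^2$ to the first sum in (2). If the process stops, cut the remaining indices into windows so long that together they contribute at most an arbitrary $\delta>0$. In every window, the iterates form a set of diameter at most $2\eta$.

Call $r$ a *jump* if $\|x^{r+1}-x^r\|>\eta$. By (5) there are at most $D/\eta^2$ jumps. Refine the partition so that $\{r\}$ and $\{r+1\}$ are windows for each jump $r$. This takes at most three cuts per jump, and each cut raises the first sum by at most $2$. That sum is now at most $7D/\eta^2+\delta$.

Let a window $J_k$ of the refined partition contain $s\in R$, and let $i$ be the block given by the hypothesis. A neighbor separated from $J_k$ by a jump is a singleton, so it adds at most $1$ to $a_i(J_k^+)$. Each jump occurs in this way at most twice. The iterates of $J_k$ and of any other neighbor lie within $5\eta$ of $x^s$, so each such window $J$ satisfies $a_i(J)\le D(J)/c^2$. The second sum in (2) is therefore at most $2D/\eta^2+3D/c^2$. Let $\delta\to0$. ∎

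For the converse we prescribe a trajectory and then interpolate an objective, as is customary in worst-case analysis [14]. We use two published results.

- **Wells's extension theorem** ([15]; see [16, Theorem 3.4]). Let $E$ be any subset of a Euclidean space, with a value $F(x)$ and a vector $G(x)$ given at each $x\in E$. Suppose that for all $x,y\in E$,
$$F(y)-F(x)-\tfrac12\langle G(x)+G(y),y-x\rangle\le\tfrac\Lambda4\|x-y\|^2-\tfrac1{4\Lambda}\|G(x)-G(y)\|^2. \tag{6}$$
Then $F$ extends to the whole space with a $\Lambda$-Lipschitz gradient that equals $G$ on $E$.
- **Assouad's embedding theorem** [17]. There are $\nu\ge1$, $c_0\in(0,1]$ and $Z:[0,1]\to\mathbb R^\nu$ with $Z(0)=0$ and
$$c_0|s-t|^{1/2}\le\|Z(s)-Z(t)\|\le|s-t|^{1/2}. \tag{7}$$

**Lemma 4.** *Let $(x^r,v^r)_{r\ge0}$ be vectors in a Euclidean space such that, for all $r<s$,*

$$\|v^s-v^r\|\le M\|x^s-x^r\|,\qquad\Big|\sum_{k=r}^{s-1}\langle v^r-v^k,x^{k+1}-x^k\rangle\Big|\le M\|x^s-x^r\|^2. \tag{8}$$

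*Put $F^r=-\sum_{k<r}\langle v^k,x^{k+1}-x^k\rangle$. Suppose that $\|v^r\|\le MB$ and $|F^r|\le MB^2$ for all $r$, where $M,B>0$. Then there is a function $F$ with $7M$-Lipschitz gradient such that $\nabla F(x^r)=-v^r$ for all $r$ and $|F|\le17MB^2$.*

*Proof.* Prescribe the data $(F^r,-v^r)$ at $x^r$. Prescribe $(0,0)$ at every point whose distance from all the $x^r$ is at least $2B$.

The sum in (8) equals $F^s-F^r+\langle v^r,x^s-x^r\rangle$. Hence, for any two iterates $x,y$, the left side of (6) has absolute value at most $\frac32M\|x-y\|^2$, and $\|G(x)-G(y)\|\le M\|x-y\|$. The same bounds hold for an iterate and an added point, by the assumptions involving $B$. Since $\frac74-\frac1{28}>\frac32$, condition (6) holds with $\Lambda=7M$.

The extension vanishes at the added points. Every other point is within $2B$ of an iterate, so there $|F|\le MB^2+2MB^2+14MB^2$. ∎

We can now state the main result.

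**Theorem 1.** *Fix a schedule with $\limsup_r\gamma^r<2\tau/L$ and an infinite set $R\subseteq\mathbb N$.*

*(a) If $\mathrm{Cap}(R)=\infty$, then on every instance for which $(x^r)_{r\in R}$ is bounded, this subsequence has a stationary limit point.*

*(b) If $\mathrm{Cap}(R)<\infty$, there is a gradient instance, with blocks of dimension $2n+2\nu+3$, on which the whole sequence $(x^r)$ is bounded and $\liminf_{r\in R}\|\nabla f(x^r)\|>0$.*

*Consequently, all limit points of $(x^r)_{r\in R}$ are stationary on all instances if and only if every infinite subset of $R$ has infinite capacity.*

*Proof.* The last assertion follows by applying (a) to convergent subsequences and (b) to subsets of $R$.

**Part (a).** Suppose the subsequence is bounded and has no stationary limit point. Removing finitely many elements of $R$ keeps its capacity infinite. We may therefore assume that $\max_i\|d_i(x^s)\|\ge2c>0$ for all $s\in R$. Since $d$ is uniformly continuous on compact subsets of $\mathcal X$, the hypothesis of Lemma 3 holds for some $\eta>0$. Thus $\mathrm{Cap}(R)<\infty$, a contradiction.

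**Part (b).** Fix a partition of finite cost. We will keep a large gradient in block $i_k$ during each late window $J_k$ that meets $R$. The location of this gradient is encoded in angles that any block can turn, so the construction works whichever blocks are selected. Further angles record the accumulated decrease through the curve $Z$. This keeps different parts of a bounded trajectory far enough apart for interpolation. The use of a fractal curve for such a purpose goes back to Whitney [18].

Let $\lambda\in(0,1/n]$ be a parameter to be fixed at the end, and set

$$b_i^r=\lambda a_i^r,\qquad b^r=\sum_ib_i^r\le1,\qquad t_r=\sum_{k<r}b^k\to\infty,\qquad K=216^2\nu/c_0^2 .$$

In this proof, $\lesssim$ hides constants that depend only on $n$. In particular, they do not depend on $\lambda$.

*Step 1: a target signal.* Associate with a window $[r,s)$ the time interval $[t_r,t_s]$. The interval of $J_k$ has length at least $\lambda\mu(J_k)$, and $\mu(J_k)\to\infty$.

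Take a large $k_0$. For each $k\ge k_0$ with $J_k\cap R\neq\emptyset$, let $\chi_k$ be the continuous function that equals $1$ on the interval of $J_k$, is affine on those of $J_{k\pm1}$, and vanishes elsewhere. Let $u_i$ be the maximum of the $\chi_k$ with $i_k=i$, or $0$ if there are none. Define, almost everywhere,

$$q(t)=\|u'(t)\|^2+\frac1{b^r}\sum_{i:\,u_i(t_r)>0}b_i^r\qquad(t_r\le t<t_{r+1}).$$

Then

$$0<\int_0^\infty q\ \le\ \frac2\lambda\sum_{k\ge k_0-1}\frac1{\mu(J_k)}+\lambda\sum_{k\ge k_0,\ J_k\cap R\ne\emptyset}a_{i_k}(J_k^+),$$

and the right side tends to $0$ as $k_0\to\infty$. Put

$$\rho(t)=\Big(\int_0^\infty e^{-|t-s|/K}q(s)\,ds\Big)^{1/2},\qquad\rho_r=\rho(t_r),\qquad P(t)=\int_0^t\rho^2 .$$

We have $\rho^2\le\int q$ and $P(\infty)\le2K\int q$. Choose $k_0$ so that $\rho\le1/K$ and $P(\infty)\le1/2304$.

The definition of $\rho$ gives $\rho(s)\le e^{|s-t|/(2K)}\rho(t)$. For $|s-t|\le K$ it also gives

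$$\rho(s)\le2\rho(t),\qquad\Big|\int_t^sq\Big|\le4\rho(t)^2. \tag{9}$$

The target signal is $\sigma(t)=(u(t),Z(P(t)))\in[-1,1]^{n+\nu}$. By (7), (9) and Cauchy–Schwarz, $\|\sigma(s)-\sigma(t)\|\le3\rho(t)$ for $|s-t|\le1$. Hence the average $\bar\sigma(t)=\int_t^{t+1}\sigma$ satisfies

$$\|\bar\sigma(t_r)-\sigma(t_r)\|\le3\rho_r,\qquad\|\bar\sigma(t_{r+1})-\bar\sigma(t_r)\|\le6b^r\rho_r. \tag{10}$$

*Step 2: angles that track the signal.* For $0\le l\le n+\nu$, define

$$\Theta_l^{r+1}=\Theta_l^r+\sum_i\arctan(b_i^r\omega_l^r),\qquad\omega_0^r=\rho_r,\qquad\omega_l^r=\bar\sigma_l(t_r)-\Theta_l^r\quad(l\ge1),$$

starting from $\Theta_0^0=0$ and $\Theta_l^0=\bar\sigma_l(0)$ for $l\ge1$. When $|\omega|\le1$, we have $\sum_i\arctan(b_i^r\omega)=\vartheta b^r\omega$ for some $\vartheta\in[\frac12,1]$. So if $l\ge1$ and $|\omega_l^r|\le24\rho_r$, then (10) gives

$$|\omega_l^{r+1}|\le(1-\tfrac12b^r)\,24\rho_r+6b^r\rho_r=24(1-\tfrac14b^r)\rho_r\le24\rho_{r+1}.$$

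By induction for $l\ge1$, and directly for $l=0$,

$$|\omega_l^r|\le24\rho_r,\qquad|\omega_l^{r+1}-\omega_l^r|\le30\,b^r\rho_r. \tag{11}$$

Together with (10), this yields

$$|\Theta_l^r-\sigma_l(t_r)|\le27\rho_r\le\tfrac14\qquad(l\ge1). \tag{12}$$

*Step 3: the trajectory.* Block $i$ consists of a real coordinate $y_i$ and complex coordinates $z_{i,l}$, $0\le l\le n+\nu$. We identify $\mathbb C$ with $\mathbb R^2$ and write $\iota$ for the imaginary unit. Start from $y_i^0=0$ and $z_{i,l}^0=e^{\iota\Theta_l^0/n}$, and set

$$x_i^{r+1}=x_i^r+b_i^rv_i^r,\qquad v_i^r=\big(U_i^r,(w_{i,l}^r)_l\big),$$

where

$$U_i^r=\max\{\Theta_i^r-\tfrac12,0\},\qquad w_{i,l}^r=\iota\,\omega_l^rz_{i,l}^r .$$

By (12), we have $0\le U_i^r\le1$, and $U_i^r>0$ only if $u_i(t_r)>0$. Thus each $y_i^r$ is nondecreasing, and

$$\|y^s-y^r\|_1=\sum_{k=r}^{s-1}\sum_ib_i^kU_i^k\le\int_{t_r}^{t_s}q. \tag{13}$$

Also by (12),

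$$U_{i_k}^r\ge\tfrac14\qquad\text{for } r\in J_k\cap R,\ k\ge k_0. \tag{14}$$

Each step multiplies $z_{i,l}$ by $1+\iota b_i^r\omega_l^r$. By (9) and (11),

$$1\le|z_{i,l}^r|^2\le\exp\Big(576\sum_kb^k\rho_k^2\Big)\le e^{2304P(\infty)}\le e .$$

So $(x^r)$ is bounded. Using (11) again,

$$\|w^r\|\lesssim\rho_r,\qquad\|v^{r+1}-v^r\|\lesssim b^r\rho_r. \tag{15}$$

The same multiplication shows that $\prod_iz_{i,l}^r/|z_{i,l}^r|=e^{\iota\Theta_l^r}$. The map $z\mapsto z/|z|$ is $1$-Lipschitz on $\{|z|\ge1\}$. Therefore

$$|\Theta_l^s-\Theta_l^r|\lesssim\|x^s-x^r\|\qquad\text{whenever }|\Theta_l^s-\Theta_l^r|\le\pi. \tag{16}$$

For $l\ge1$ this proviso always holds, because $|\Theta_l^r|\le\frac54$.

*Step 4: verification of (8).* Fix $r<s$ and let $\ell=\|x^s-x^r\|$.

Suppose first that $t_s-t_r\le K$. By (9),

$$\tfrac14\rho_r(t_s-t_r)\le\Theta_0^s-\Theta_0^r\le2\rho_r(t_s-t_r)\le2 .$$

So (16) gives $\rho_r(t_s-t_r)\lesssim\ell$. By (9) and (15), $\|v^k-v^r\|\lesssim\ell$ for $r\le k\le s$. Since $y$ is monotone, we also have

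$$\sum_{k=r}^{s-1}\|x^{k+1}-x^k\|\lesssim\rho_r(t_s-t_r)+\|y^s-y^r\|_1\lesssim\ell .$$

These two bounds give both inequalities in (8).

Suppose next that $t_s-t_r>K$, and let $Q=P(t_s)-P(t_r)$. Then

$$Q\ge\tfrac K4\max\{\rho_r^2,\rho_s^2\},\qquad Q\ge\int_{t_r}^{t_s}q. \tag{17}$$

The first bound follows from (9). The second holds because $\int_{t_r}^{t_s}e^{-|t-t'|/K}dt\ge K/e\ge1$ for every $t'\in[t_r,t_s]$.

By (7), (12) and (17), the last $\nu$ coordinates of $\Theta^s-\Theta^r$ form a vector of norm at least

$$c_0\sqrt Q-27\sqrt\nu\,(\rho_r+\rho_s)\ \ge\ c_0\sqrt Q-108\sqrt{\nu Q/K}\ =\ \tfrac12c_0\sqrt Q .$$

Hence $\sqrt Q\lesssim\ell$ by (16). It follows from (15) and (17) that $\|w^r\|+\|w^s\|\lesssim\ell$, and from (16) that $\|U^s-U^r\|\lesssim\ell$. This proves the first inequality in (8).

The sum in the second inequality equals

$$\langle U^r,y^s-y^r\rangle+\langle w^r,z^s-z^r\rangle-\sum_{k=r}^{s-1}\sum_ib_i^k\|v_i^k\|^2 .$$

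By (9), (13), (15) and (17), its absolute value is $\lesssim Q+\ell\sqrt Q\lesssim\ell^2$.

*Step 5: the objective.* We have proved (8) with a constant $M$ that depends only on $n$. The sequence $v^r$ is bounded, and $|F^r|\lesssim\int q+P(\infty)$. Lemma 4 therefore gives a bounded function $F$ with $7M$-Lipschitz gradient and $\nabla F(x^r)=-v^r$.

Take $\lambda=\min\{1/n,\,L/(7\tau M)\}$ and $f=\tau\lambda F$. Then $\nabla f$ is $L$-Lipschitz, and PSCA on the corresponding gradient instance generates $(x^r)$. By (14), $\|\nabla f(x^r)\|\ge\tau\lambda/4$ for all large $r\in R$. ∎

Part (a) holds along every realization of a random rule, and $R$ may depend on the run. This lets us derive almost sure statements from it.

**Corollary 1.** *Let $\gamma^r$ be deterministic, with $\sum_r\gamma^r=\infty$ and $\limsup_r\gamma^r<2\tau/L$. Let $W_r$ be the shortest window starting at $r$ whose step-sizes sum to at least $T$. Suppose that, for some $T,c,p>0$ and all $r$,*

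$$\Pr\big(\min_i a_i(W_r)\ge c\ \big|\ x^0,\dots,x^r\big)\ge p .$$

*Then, almost surely, every limit point is stationary. This covers both rules of [1, Theorem 1].*

*Proof.* Call $r$ *good* if $\min_ia_i(W_r)\ge c$. Since $\mu(W_r)\le T+1$, Lemma 1 shows that every infinite set of good indices has infinite capacity.

Let $\mathcal B$ be a closed ball containing no stationary point. By Theorem 1(a), in each outcome only finitely many good $r$ have $x^r\in\mathcal B$. Conditioning on the first visit to $\mathcal B$ at or after time $m$ gives

$$p\,\Pr(x^r\in\mathcal B\text{ infinitely often})\le\Pr(\text{some good } r\ge m\text{ has }x^r\in\mathcal B).$$

The right side tends to $0$ as $m\to\infty$. Countably many such balls cover the nonstationary points, which proves the first claim.

For cyclic selection among $m$ groups with decreasing step-sizes, every window satisfies $\sum_{r\in W}\gamma^r\le m+m\,a_i(W)$. We can take $T=2m$ and $c=p=1$.

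The randomized rule assumes $\Pr(i\in S^r\mid x^0,\dots,x^r)\ge p_{\min}>0$. Add to $S^r$ all blocks with $d_i(x^r)=0$. This leaves the iterates unchanged and makes $S^r$ a function of $(x^r,x^{r+1})$. The variables $a_i^k-\mathbb E[a_i^k\mid x^0,\dots,x^k]$ are then martingale differences with conditional variance at most $\gamma^k$. For $T=8n/p_{\min}^2$, Chebyshev's inequality bounds the conditional probability of $a_i(W_r)<p_{\min}T/2$ by $1/(2n)$. We can take $c=1$ and $p=\frac12$. ∎

**Remark 1.** The step-size range $2\tau/L$ is wider than the one in [1], which shrinks with $n$. For the usual selection rules this range is already known [4].

## 4 Convergence Analysis: Worst-Case Complexity

We now show that the capacity also gives the rate of convergence. In this section we add two assumptions:

- $\gamma^r\le\bar\gamma<2\tau/L$ for all $r$;
- $\nabla\tilde f_i(\cdot,y)$ is $\hat L$-Lipschitz for a fixed $\hat L\ge\tau$, as in the complexity analysis of [1].

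We measure stationarity by the blocks of the proximal gradient,

$$G_i(x)=\tau\Big(x_i-\arg\min_{z\in\mathcal X_i}\big\{\langle\nabla_if(x),z\rangle+g_i(z)+\tfrac\tau2\|z-x_i\|^2\big\}\Big).$$

For $\tau=1$ this is the proximal gradient used in [1]. On gradient instances, $G_i=\nabla_if$. For $\Delta>0$, define

$$\mathrm{Err}(R)=\sup\ \min_{r\in R}\ \max_i\|G_i(x^r)\|^2 ,$$

where the supremum runs over all instances, of any block dimensions, with $h(x^0)-\inf_{\mathcal X}h\le\Delta$.

**Theorem 2.** *There are constants $C_1,C_2>0$, depending only on $\tau,L,\hat L,\bar\gamma$, such that for every $n$, every schedule and every nonempty finite $R$,*

$$\frac{C_1\Delta}{1+\mathrm{Cap}(R)}\le\mathrm{Err}(R)\le\frac{C_2\Delta}{1+\mathrm{Cap}(R)} .$$

*Proof.* **Upper bound.** We first compare $G_i$ with $d_i$, as in the proof of [1, Theorem 3]. Let $\zeta=-G_i(x)/\tau$ and $\xi=\nabla\tilde f_i(\hat x_i(x),x)-\nabla_if(x)$. Adding the two optimality conditions gives $\langle\xi-\tau\zeta,\zeta-d_i(x)\rangle\ge0$. Since $\langle\xi,d_i(x)\rangle\ge0$ and $\|\xi\|\le\hat L\|d_i(x)\|$, it follows that

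$$\|G_i(x)\|\le(\hat L+\tau)\|d_i(x)\|. \tag{18}$$

Moreover, $G_i$ is $(2\tau+L)$-Lipschitz, because proximal maps are nonexpansive.

Let $\epsilon=\min_{r\in R}\max_i\|G_i(x^r)\|$, and assume $\epsilon>0$. Lemma 3 applies with

$$\eta=\frac{\epsilon}{10(2\tau+L)},\qquad c=\frac{\epsilon}{2(\hat L+\tau)} .$$

Combining it with (3), we obtain

$$\epsilon^2\,\mathrm{Cap}(R)\le\frac{900(2\tau+L)^2+12(\hat L+\tau)^2}{\tau-\bar\gamma L/2}\,\Delta .$$

Next, apply (3) to a trial step from $x^r$ that updates all blocks with step-size $\gamma_*=\min\{1,\tau/L\}$. This gives $\frac12\gamma_*\tau\|d(x^r)\|^2\le\Delta$. By (18), $\epsilon^2\le2(\hat L+\tau)^2\Delta/(\gamma_*\tau)$. Adding the two estimates proves the upper bound.

**Lower bound.** Take a partition $J_k=[r_k,r_{k+1})$ of cost $A\le\mathrm{Cap}(R)+1$. Put

$$\kappa=\min\Big\{\frac12,\frac{L}{84\tau}\Big\},\qquad\theta_j(r)=\sum_{s<r}a_j^s .$$

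For each of the finitely many $k$ with $J_k\cap R\ne\emptyset$, we introduce three new scalar coordinates. One carries a large gradient during $J_k$, and the other two switch it on and off.

Fix such a $k$, and omit it from the notation. For each sign, choose a block $j_\pm$ and a number $T_\pm$ as follows.

- If $\mu(J_{k\pm1})\ge1$, let $T_\pm=\mu(J_{k\pm1})$ and let $j_\pm$ attain this maximum.
- Otherwise call this side *short*, and let $T_\pm=1$ and $j_\pm=i_k$.

In both cases $1/T_\pm\le2/(1+\mu(J_{k\pm1}))$, where $\mu(J_0)=0$. Summing over the triples,

$$\sum_k\Big(\frac1{T_-}+\frac1{T_+}\Big)\le2+4A. \tag{19}$$

Define the intervals

$$I_-=[\theta_{j_-}(r_k)-T_-,\ \theta_{j_-}(r_k)],\qquad I_+=[\theta_{j_+}(r_{k+1}),\ \theta_{j_+}(r_{k+1})+T_+].$$

Let $\varphi_-$ rise linearly from $0$ to $1$ on $I_-$, and let $\varphi_+$ fall linearly from $1$ to $0$ on $I_+$. Extend both continuously by constants. Set

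$$p_\pm^r=\frac1{T_\pm}\exp\big(-\kappa\,\mathrm{dist}(\theta_{j_\pm}(r),I_\pm)\big),\qquad U^r=\min\big\{\varphi_-(\theta_{j_-}(r)),\ \varphi_+(\theta_{j_+}(r))\big\}.$$

Place the three coordinates in blocks $j_-,j_+,i_k$, and give them velocities $p_-^r,p_+^r,\kappa U^r$. A block that receives no coordinate is given one with zero velocity. Collect all velocities in $v^r$, and let $x^0=0$ and $x_i^{r+1}=x_i^r+a_i^rv_i^r$. Since $U^r=1$ on $J_k$,

$$\max_i\|v_i^r\|\ge\kappa\qquad\text{for all } r\in R. \tag{20}$$

We verify (8) for one triple. At step $r$, the velocity $p_\pm$ changes by at most $2\kappa a_{j_\pm}^rp_\pm^r$. The value $\kappa\varphi_\pm(\theta_{j_\pm}(r))$ obeys the same bound, because it changes only when $\theta_{j_\pm}(r)$ is within distance $1$ of $I_\pm$, and then $p_\pm^r\ge1/(2T_\pm)$. On this triple, therefore,

$$\|v^{r+1}-v^r\|_1\le4\kappa\|x^{r+1}-x^r\|_1 .$$

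All three coordinates are nondecreasing, so their $\ell_1$ path length from $r$ to $s$ is at most $\sqrt3$ times their Euclidean displacement. This proves (8) for the triple with $M=12\kappa$. Different triples occupy orthogonal coordinates, so (8) holds for the whole trajectory with the same $M$.

It remains to bound $F^r$ and $v^r$. Comparison with an integral gives

$$\sum_ra_{j_\pm}^r(p_\pm^r)^2\le\frac{e^{2\kappa}}{T_\pm^2}\Big(T_\pm+\frac1\kappa\Big)\le\frac{3(1+1/\kappa)}{T_\pm}.$$

The value $U^r$ can be positive outside $J_k^+$ only on a short side. The steps of block $i_k$ taken there with $U^r>0$ sum to at most $2$. Hence

$$\sum_ra_{i_k}^r(U^r)^2\le a_{i_k}(J_k^+)+\frac2{T_-}+\frac2{T_+}.$$

Summing over the triples and using (19), we get $|F^r|\le C_\kappa(1+A)$, where $C_\kappa$ depends only on $\kappa$.

At any iteration, at most three triples without a short side have $U^r>0$. By (19), at most $2+4A$ triples have a short side, and the squares of all the $p_\pm^r$ sum to at most $2+4A$. Thus $\|v^r\|^2\le7+8A$.

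Lemma 4 now gives a function $F$ with $84\kappa$-Lipschitz gradient and $|F|\le C'_\kappa(1+A)$. The gradient instance $f=\tau F$ has $L$-Lipschitz gradient and generates $(x^r)$. Finally, replace $f$ by $\alpha^2f(\cdot/\alpha)$, where $\alpha^2=\Delta/(2\tau C'_\kappa(1+A))$. This preserves the Lipschitz constant, multiplies the iterates and gradients by $\alpha$, and makes the initial gap at most $\Delta$. By (20), $\mathrm{Err}(R)\ge\alpha^2\tau^2\kappa^2$. Since $1+A\le2(1+\mathrm{Cap}(R))$, the lower bound follows. ∎

**Remark 2.** For the squared Euclidean norm $\sum_i\|G_i\|^2$, the lower bound is unchanged and the upper bound is multiplied by at most $n$. We do not claim sharp dependence on $n$ for that measure.

## 5 Examples

We close by evaluating the capacity for some schedules outside the scope of [1].

**Two blocks.** Let $n=2$ and $\sum_ra_1^r=\sum_ra_2^r=\infty$. Then $\mathrm{Cap}(\mathbb N)=\infty$.

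Indeed, suppose a partition has finite cost. For large $k$ we have $\mu(J_k)>1$, while $a_{i_k}(J_k)<1$ and $a_{i_{k+1}}(J_k)<1$. Both $i_k$ and $i_{k+1}$ differ from the block attaining $\mu(J_k)$, so they coincide. Thus $i_k$ is eventually constant, and that block has finite total step-size, a contradiction.

By Theorem 1, every bounded two-block run has a stationary limit point, whatever the order of the updates.

**Repeated updates of one block.** Fix a constant step-size $\gamma<2\tau/L$. In phase $k$, update only the block congruent to $k$ modulo $n$, for $T_k$ consecutive iterations, where $2\le T_1\le T_2\le\cdots$. Let $R_m$ consist of the first $m$ phases, with $R_\infty=\mathbb N$.

**Corollary 2.** *For $1\le m\le\infty$, and up to constants depending only on $n$ and $\gamma$,*

$$1+\mathrm{Cap}(R_m)\asymp\begin{cases}m,&n=2,\\[2pt] 1+\sum_{k\le m}1/T_k,&n\ge3.\end{cases}$$

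*In particular, for $n\ge3$, all bounded runs have a stationary limit point if and only if $\sum_k1/T_k=\infty$.*

*Proof.* For the upper bounds we partition the first $m+1$ phases. When $m<\infty$, the remaining indices are cut into windows of arbitrarily small total cost.

Let $n\ge3$, and cut each phase into two nearly equal halves. Three consecutive halves meet at most two phases, so the second sum in (2) vanishes. Phase $k$ contributes at most $6/(\gamma T_k)$ to the first sum. For the lower bound, apply Lemma 1 to groups of $n$ consecutive phases:

$$\mathrm{Cap}(R_m)\ge\sum_{1\le l\le m/n}\frac\gamma{2T_{ln}}\ge\frac\gamma{2n}\sum_{n\le k\le m}\frac1{T_k}.$$

Let $n=2$, and cut each phase into its first iteration, its last iteration and, if nonempty, the remainder. The cost is at most $5$ per phase. For the lower bound, apply Lemma 1 to the two-iteration windows around the phase changes. Each contributes at least $\min\{\gamma,\frac12\}$. ∎

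For $T_k=\lceil2k^\alpha\rceil$, the first $m$ phases contain $N\asymp m^{1+\alpha}$ iterations. Theorem 2 gives the following exact orders of the worst-case squared error of the best iterate.

| | $0\le\alpha<1$ | $\alpha=1$ | $\alpha>1$ |
|---|---|---|---|
| $n=2$ | $N^{-1/(1+\alpha)}$ | $N^{-1/2}$ | $N^{-1/(1+\alpha)}$ |
| $n\ge3$ | $N^{-(1-\alpha)/(1+\alpha)}$ | $1/\log N$ | $1$ |
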